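# Global TIC-GRPO: Provable Global Optimization of Nonconvex Policies and Its Sharp Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for Group Relative Policy Optimization (GRPO) and its trajectory-corrected variant TIC-GRPO promise a small gradient. We ask how much *reward* can be guaranteed under the same assumptions, namely a Lipschitz score and a bounded reward. The policy is an arbitrary nonconvex model with $d$ parameters and responses of length $T$. The goal is to match the best parameter within distance $b$ of the old one.

We show that GRPO steps driven by coin-flip rewards, followed by selection with the TIC-GRPO objective, find the global optimum up to $b^2\sqrt T/4$. The numbers of gradients and rewards used do not depend on $d$. As $T\to\infty$ with $b^2\sqrt T=\lambda$, the exact threshold is $2\Phi(\lambda/4)-1$, where $\Phi$ is the normal distribution function. Every larger error is attainable at dimension-free cost, and every smaller error requires $e^{\Omega(d)}$ evaluations of the policy. If Hessians are also Lipschitz, a second algorithm reduces the error to $b^3\sqrt T/6$ in time polynomial in $d$, which covers policies far from their linearization. This order is optimal, and under the randomized Exponential Time Hypothesis further smoothness does not improve it.

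## 1 Introduction

GRPO (Z. Shao et al., 2024) fine-tunes a language model without a critic by comparing responses to the same prompt. Pang et al. (2025) replaced its token ratios by one capped trajectory ratio and called the result TIC-GRPO. They proved convergence to approximate stationary points, assuming only a bounded reward and a Lipschitz token score.

Stationarity says little about reward. A stationary policy can be far worse than another policy at constant Kullback–Leibler (KL) divergence from it (Proposition 5.1). Existing global guarantees avoid this difficulty by restricting the model or the reward. We ask whether a global guarantee follows from smoothness alone, and over how large a region.

Scale the parameters so that the score is $1$-Lipschitz, and consider finding a parameter whose reward is within $\varepsilon$ of the maximum over a ball of radius $b$. For policies whose Hessians are also $1$-Lipschitz, the dependence on $d$ has three regimes. Here $c$ is a universal constant, and all other parameters are fixed.

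| Target error | Reward queries | Computation |
|---|---|---|
| $\varepsilon>b^2\sqrt T/4$ | $O(1)$ | $O(1)$ policy calls |
| $b^3\sqrt T/6<\varepsilon\le c\min\{1,b^2\sqrt T\}$ | $\Theta(\log d)$ | $\mathrm{poly}(d)$ time |
| $\varepsilon\le c\min\{1,b^3\sqrt T\}$ | $\Theta(d)$ | $2^{\Theta(d)}$ policy calls |

Without the Hessian assumption, the first row is unchanged and the second has the cost of the third. The two critical radii are $T^{-1/4}$ and $T^{-1/6}$. The corresponding balls can contain policies at KL divergence of order $T^{1/2}$ and $T^{2/3}$. In this sense, longer responses enlarge the region that can be optimized globally.

The algorithms are exponential in a power of the KL budget and of the inverse accuracy. They settle the dependence on model size, and we do not propose them as practical training methods.

**Contributions**

- We prove a dimension-free global guarantee under the two assumptions of Pang et al. The output is a parameter of the original model (Theorem 5.1).
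- We extend global optimization beyond the linearized regime, in time polynomial in $d$ (Theorem 5.2).
- We prove matching lower bounds for all algorithms, including the exact constant at the first threshold (Theorem 5.3).
- We show that the selection step needs the trajectory ratio and fails with token ratios (Proposition 5.1).

**Related Work** Faster rates for stationarity come from variance reduction (Paczolay et al., 2024) and trajectory reuse (Montenegro et al., 2025). Global results use tabular policies or approximation and coverage conditions (Agarwal et al., 2021), realizable linear softmax policies (Foster et al., 2025), or linear models with a margin (Mousavi-Hosseini & Erdogdu, 2026). We need none of these conditions.

Nearly linear behavior of reinforcement fine-tuning has been observed by Wang et al. (2026) and Nguyen et al. (2026). Chizat et al. (2019) explain how scaling produces lazy training in general. The scales $T^{-1/4}$ and $T^{-1/6}$ also occur in estimation with singular Fisher information (Rotnitzky et al., 2000). To our knowledge, their role as complexity thresholds for policy optimization is new.

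Several tools are borrowed. Building a cover by guessing the feedback of an online learner goes back at least to Zhang (2002). Related searches appear in Brandão & Harrow (2015) and Diakonikolas et al. (2019). Online learning of density matrices is treated by Aaronson et al. (2018), and rounding after forcing a relaxation toward rank one by Barak et al. (2017). Lemma 3.1 is a composition bound of the kind used in differential privacy (Dong et al., 2020; 2022). Hidden bumps are a classical source of oracle lower bounds (Nemirovski & Yudin, 1983). Training on random rewards was studied empirically by R. Shao et al. (2025).

## 2 Preliminaries: Global Policy Optimization and TIC-GRPO

### 2.1 Setup

A prompt $s_0$ is drawn from a fixed distribution. The policy generates tokens $a_t\sim\pi_\theta(\cdot\mid s_{t-1})$ from a vocabulary $\mathcal V$ with $|\mathcal V|\ge2$. Here $s_t=(s_0,a_1,\dots,a_t)$ and $\theta\in\mathbb R^d$. Responses that stop early are padded deterministically to length $T$. The support of $\pi_\theta(\cdot\mid s)$ does not depend on $\theta$, and all statements about tokens refer to this support.

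Let $\mathbb P_\theta$ be the law of $s_T$, and define

$$J(\theta)=\mathbb E_\theta[r(s_T)],\qquad S_\theta(s_T)=\nabla\log\mathbb P_\theta(s_T\mid s_0).$$

The reward may be random given $s_T$. The length-corrected reward $r(s_T)/|s_T|$ is a special case.

If the score is $L$-Lipschitz, replacing $\theta$ by $\sqrt L\,\theta$ makes it $1$-Lipschitz. We use these units throughout. For $0<b\le1$, set

$$\mathbb B=\{\theta:\|\theta-\theta_{\rm old}\|\le b\},\qquad \kappa=b^2T,\qquad\lambda=b^2\sqrt T.$$

Every $\theta\in\mathbb B$ satisfies $\mathrm{KL}(\mathbb P_{\theta_{\rm old}}\|\mathbb P_\theta)\le\kappa/2$. An algorithm outputs $\hat\theta\in\mathbb B$, and its regret is

$$\mathrm{Reg}(\hat\theta)=\max_{\theta\in\mathbb B}J(\theta)-J(\hat\theta).$$

A *reward query* returns the reward of one response. A *policy call* at $(\theta,s)$ returns the next-token log-probabilities and their gradients, and also their Hessians when these are assumed to exist. Running times count real arithmetic, with eigendecomposition treated as a polynomial-time operation.

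**Notation.** *For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. $\mathrm{TV}$ is total variation distance. The letters $c$ and $C$ denote positive universal constants.*

### 2.2 Review of TIC-GRPO

Draw $n$ independent prompts. For prompt $j$, draw $|G|\ge2$ independent responses $s_T^{j,i}$ from the old policy. Let $A^{j,i}$ be the reward of a response minus the mean reward of its group. With upper cap $\Gamma=1+\epsilon_{\rm high}$, the objective is

$$\mathcal L(\theta)=\frac1{n(|G|-1)}\sum_{j=1}^n\sum_{i=1}^{|G|}\min\left\{\frac{\mathbb P_\theta(s_T^{j,i}\mid s_0^j)}{\mathbb P_{\theta_{\rm old}}(s_T^{j,i}\mid s_0^j)},\,\Gamma\right\}A^{j,i}.\tag{1}$$

As in the revised version of Pang et al. (2025), advantages are not divided by the group standard deviation.

## 3 A Decomposition of the Trajectory Ratio

Let $g=\nabla\log\pi_\theta(a\mid s)$. A Lipschitz score gives

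$$\log\frac{\pi_{\theta+w}(a\mid s)}{\pi_\theta(a\mid s)}=\langle g,w\rangle+\zeta(s,a),\qquad|\zeta(s,a)|\le\tfrac12\|w\|^2.\tag{2}$$

The remainders contain all the nonlinearity of the log-probabilities. Along one response they can add up to $T\|w\|^2/2$. Their own effect on the response distribution, however, is only of order $\sqrt T\|w\|^2$.

To state this, consider pairs of $T$-step autoregressive laws whose next-token log-ratios lie, at each prefix, in an interval of length $\omega$. Let $\Psi_T(\omega)$ be the supremum of the total variation distance over such pairs.

**Lemma 3.1.** *We have $\Psi_T(\omega)\le\omega\sqrt T/4$. For fixed $\lambda>0$,*

$$\limsup_{T\to\infty}\Psi_T(\lambda/\sqrt T)\le2\Phi(\lambda/4)-1.$$

**Lemma 3.2.** *If the score is $1$-Lipschitz and $\|w\|\le b$, then for every $\theta$,*

$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta+w})\le\Psi_T(b^2)+(1+\sqrt{2\kappa})\sqrt{\mathbb E_\theta\langle S_\theta,w\rangle^2}.$$

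It is therefore unnecessary to approach a maximizer $\theta^*$ in Euclidean distance. It suffices to stay within distance $b$ of it and to make $\theta^*-\theta$ nearly orthogonal to the scores at $\theta$. The next section achieves this with a number of binary choices independent of $d$.

## 4 Global TIC-GRPO

The algorithm proposes parameters without querying rewards. It then ranks them on one rewarded batch from the old policy.

### 4.1 First-Order Proposals

Fix $m$, put $\eta=b/(2\sqrt{mT\log|\mathcal V|})$, and start at $\theta_1=\theta_{\rm old}$. For $k=1,\dots,m$:

1. Draw a prompt and two independent responses from $\pi_{\theta_k}$. Let $S_k,S_k'$ be their trajectory scores.
2. Draw independent fair bits $\xi_k,\xi_k'\in\{0,1\}$ and set

$$\theta_{k+1}=\mathrm{Proj}_{\mathbb B}\big(\theta_k+\eta(\xi_k-\xi'_k)(S_k-S'_k)\big).\tag{3}$$

Return $\theta_k$ for a uniformly random $k\le m$. Update (3) is projected on-policy GRPO with group size two, coin-flip rewards and a constant length normalizer.

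### 4.2 Second-Order Proposals

Write $\pi_{\rm old}=\pi_{\theta_{\rm old}}$. Let $g(s,a)$ and $H(s,a)$ be the gradient and Hessian of $\log\pi_\theta(a\mid s)$ at $\theta_{\rm old}$. Define the compact convex set

$$\mathcal K=\{X=(v,M):\ M\succeq vv^\top,\ \operatorname{tr}M\le1\}.$$

Each $X\in\mathcal K$ defines a policy

$$q_X(a\mid s)\propto\pi_{\rm old}(a\mid s)\,e^{z_X(s,a)},\qquad z_X=b\langle g,v\rangle+\tfrac{b^2}2\langle H,M\rangle,$$

with trajectory law $\mathbb Q_X$. Let $\nu_X$ be the law of the following pair $(s,a)$. Choose $t\le T$ uniformly, draw $s=s_{t-1}$ from $\mathbb Q_X$, and draw $a\sim\pi_{\rm old}(\cdot\mid s)$.

With $\alpha=\log(d+1)$, define the regularizer

$$\mathcal R(X)=\tfrac\alpha2\big(\|v\|^2+\|M\|_F^2\big)+\operatorname{tr}(M\log M)+(1-\operatorname{tr}M)\log(1-\operatorname{tr}M).$$

For $k=1,\dots,m$:

1. Let $X_k=(v_k,M_k)$ maximize $\sum_{j<k}\langle U_j,X\rangle-\mathcal R(X)$ over $\mathcal K$.
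2. Let $y_k$ be a unit top eigenvector of $\Sigma_k=M_k-v_kv_k^\top$.
3. Draw $(s,a)\sim\nu_{X_k}$. Put $H_k=H(s,a)$ and $\hat g_k=g(s,a)/\|g(s,a)\|$, with $0/0=0$.
4. Draw four independent fair signs $\sigma_1,\dots,\sigma_4$ and set

$$U_k=\frac\alpha{\sqrt m}\big(\sigma_1\hat g_k+\sigma_2y_k,\ \sigma_3y_ky_k^\top\big)+\sqrt{\frac\alpha m}\,\big(0,\ \sigma_4H_k\big).\tag{4}$$

To obtain a parameter, choose $k\le m$ uniformly and diagonalize $\Sigma_k=\sum_i\mu_ie_ie_i^\top$. Let $u=\sum_i\pm\sqrt{\mu_i}\,e_i$, with independent fair signs. Let $x$ be the shorter of $v_k+u$ and $v_k-u$. Then $\|x\|^2\le\|v_k\|^2+\operatorname{tr}\Sigma_k\le1$. Return $\theta_{\rm old}+bx$.

### 4.3 Rules for Global TIC-GRPO

Fix $\delta\in(0,1/2]$. Put $p=4^{-m}/2$ for first-order proposals and $p=16^{-m}/2$ for second-order proposals.

1. Form a list $\mathcal C$ from $\lceil p^{-1}\log(1/\delta)\rceil$ independent proposals.
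2. Set $\Gamma=e^\kappa/\delta$. Collect $n=\lceil32\Gamma^2\delta^{-2}\log(2|\mathcal C|)\rceil$ rewarded groups from the old policy.
3. Return a maximizer $\hat\theta$ of objective (1) over $\mathcal C$.

## 5 Convergence Results

The first two assumptions are those of Pang et al. (2025), after rescaling.

**Assumption 5.1 (Lipschitz Score).** *For all $s,a$, the map $\theta\mapsto\nabla\log\pi_\theta(a\mid s)$ is $1$-Lipschitz on $\mathbb R^d$.*

**Assumption 5.2 (Bounded Reward).** *Rewards lie in $[0,1]$.*

Second-order proposals use one more condition. Any finite Lipschitz constants can be reduced to one simultaneously by rescaling $\theta$.

**Assumption 5.3 (Lipschitz Hessian).** *For all $s,a$, the map $\theta\mapsto\nabla^2\log\pi_\theta(a\mid s)$ exists and is $1$-Lipschitz in operator norm.*

### 5.1 Results of First-Order Proposals

**Theorem 5.1 (Dimension-Free Global Optimality).** *Suppose Assumptions 5.1 and 5.2 hold. Use first-order proposals with $m=\lceil(8(1+\kappa)/\delta)^6\log|\mathcal V|\rceil$. Then*

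$$\mathbb E\,\mathrm{Reg}(\hat\theta)\le\Psi_T(b^2)+3\delta\le\frac{b^2\sqrt T}4+3\delta.$$

*The algorithm makes $O(|G|e^{2\kappa}\delta^{-4}m)$ reward queries and at most $|G|Te^{O(m)}$ policy calls. Neither bound depends on $d$.*

For a fixed KL budget, the first term is $\kappa/(4\sqrt T)$. It vanishes for long responses, while the number of responses used does not depend on $T$.

### 5.2 Results of Second-Order Proposals

**Theorem 5.2 (Global Optimality Beyond Linearization).** *Suppose Assumptions 5.1–5.3 hold. Use second-order proposals with*

$$m=\left\lceil C\Big(\frac{(1+\kappa)\log|\mathcal V|}{\delta^2}\Big)^8+C\Big(\frac\lambda\delta\Big)^8\log(d+1)\right\rceil.$$

*Then*

$$\mathbb E\,\mathrm{Reg}(\hat\theta)\le\frac{b^3\sqrt T}6+3\delta.$$

*Up to factors independent of $d$, the algorithm makes $\log(d+1)$ reward queries and runs in time $d^{O(1+(\lambda/\delta)^8)}$.*

The theorem applies even when every score vanishes at $\theta_{\rm old}$, so that the linearized policy is constant.

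Both algorithms can be iterated. Define

$$\mathrm{Gap}(\theta)=\max_{\|\theta'-\theta\|\le b}J(\theta')-J(\theta).$$

**Corollary 5.1.** *Let $\theta^{(j+1)}$ be the output when $\theta_{\rm old}=\theta^{(j)}$. Let $F=\Psi_T(b^2)$ under Theorem 5.1, and $F=b^3\sqrt T/6$ under Theorem 5.2. From any initialization,*

$$\frac1N\sum_{j=1}^N\mathbb E\,\mathrm{Gap}(\theta^{(j)})\le\frac1N+F+3\delta.$$

Indeed, $\mathrm{Gap}(\theta^{(j)})$ equals the regret of round $j$ plus $J(\theta^{(j+1)})-J(\theta^{(j)})$, and these differences telescope.

### 5.3 Lower Bounds

Let $\mathcal I_2$ be the class of instances satisfying Assumptions 5.1 and 5.2. Let $\mathcal I_3$ be the subclass that also satisfies Assumption 5.3.

**Theorem 5.3 (Sharpness).** *There is a universal $c>0$ for which the following hold for all randomized algorithms, already with two tokens. Let $d\ge2$, $j\in\{2,3\}$ and $\varepsilon_j=c\min\{1,b^j\sqrt T\}$.*

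1. *Expected regret at most $\varepsilon_j$ on $\mathcal I_j$ requires at least $2^{d-1}$ policy calls. So does finding any $\theta\in\mathbb R^d$ with $\mathbb E\,\mathrm{Gap}(\theta)\le\varepsilon_j$.*
2. *Expected regret at most $\varepsilon_j$ on $\mathcal I_j$ requires at least $d/2$ reward queries, even if the policy class is known.*
3. *Expected regret at most $\varepsilon_2$ on $\mathcal I_3$ requires at least $\lfloor\log_2d\rfloor/2$ reward queries.*
4. *Fix $\lambda>0$ and $\varepsilon<2\Phi(\lambda/4)-1$. For all large $T$ and $b^2=\lambda/\sqrt T$, expected regret at most $\varepsilon$ on $\mathcal I_2$ requires $e^{\Omega(d)}$ policy calls.*
5. *Assume the randomized Exponential Time Hypothesis, and fix $T$ and $b\le T^{-1/6}$. No polynomial-time Turing algorithm has expected regret at most $\varepsilon_3$ on $\mathcal I_3$. This holds even for explicitly given analytic policies whose log-probability derivatives of each order are bounded independently of $d$.*

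Part 4, Theorem 5.1 and Lemma 3.1 together give the exact threshold stated in the abstract.

For the upper bounds in the last row of the table, take $\mathcal C$ to be a $(2\delta/\sqrt T)$-net of $\mathbb B$, of size at most $(1+\sqrt\kappa/\delta)^d$. Lemma A.1(a), Pinsker's inequality and Lemma A.3 then give expected regret at most $2\delta$.

Finally, the selection step cannot be carried out with token ratios.

**Proposition 5.1.** *For all large $T$, with $\kappa=16$, there are two instances in $\mathcal I_3$ that share a one-parameter policy and have the following properties. The point $\theta_{\rm old}$ is stationary for both. Their population token-level GRPO objectives at $\theta_{\rm old}$ coincide, for every clipping and advantage normalization. Yet every $\theta\in\mathbb B$ has regret at least $0.45$ on one of them.*

On these instances, Theorem 5.1 gives regret at most $4/\sqrt T+3\delta$ from a single rewarded batch.

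## References

S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak. Online learning of quantum states. *NeurIPS*, 2018.

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.

B. Barak, P. Kothari, and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. *STOC*, 2017.

F. Brandão and A. Harrow. Estimating operator norms using covering nets. *arXiv:1509.05065*, 2015.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

I. Diakonikolas, D. Kane, and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. *NeurIPS*, 2019.

J. Dong, D. Durfee, and R. Rogers. Optimal differential privacy composition for exponential mechanisms. *ICML*, 2020.

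J. Dong, A. Roth, and W. Su. Gaussian differential privacy. *JRSS B*, 2022.

D. Foster, Z. Mhammedi, and D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? *arXiv:2503.07453*, 2025.

P. Hall and C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

A. Montenegro, F. Mansutti, M. Mussi, M. Papini, and A. M. Metelli. Reusing trajectories in policy gradients enables fast convergence. *arXiv:2506.06178*, 2025.

A. Mousavi-Hosseini and M. Erdogdu. Post-training with policy gradients: Optimality and the base model barrier. *arXiv:2603.06957*, 2026.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

P. M. Nguyen et al. On the primacy bias in RLVR training. *arXiv:2611.04061*, 2026.

G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. *Machine Learning*, 2024.

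L. Pang, J. Luo, and R. Jin. TIC-GRPO: Provable and efficient optimization for reinforcement learning from human feedback. *arXiv:2508.02833*, 2025.

A. Rotnitzky, D. R. Cox, M. Bottai, and J. Robins. Likelihood-based inference with singular information matrix. *Bernoulli*, 2000.

S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 2012.

R. Shao et al. Spurious rewards: Rethinking training signals in RLVR. *arXiv:2506.10947*, 2025.

Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. *arXiv:2402.03300*, 2024.

T. Wang et al. Linear dynamics in the RLVR training of large language models. *arXiv:2601.04537*, 2026.

T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

## A Theoretical Analysis and Proofs

### A.1 Proof Sketch

Fix a maximizer $\theta^*\in\mathbb B$. We first analyze a *guided run*, in which the bits in (3) or the signs in (4) are chosen with knowledge of $\theta^*$. An ordinary run makes the same choices with probability $4^{-m}$ or $16^{-m}$.

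For first-order proposals, a perceptron argument makes the last term of Lemma 3.2 small. For second-order proposals, the guide makes $X_k$ imitate the first and second moments of the optimal displacement. The tests along $y_k$ force every eigenvalue of $\Sigma_k$ to be small on average, so random rounding preserves quadratic forms. The Euclidean part of $\mathcal R$ confines the factor $\log d$ to the Hessian tests.

### A.2 Auxiliary Lemmas

**Lemma A.1.** *Under Assumption 5.1, fix a prefix, draw $a\sim\pi_\theta$, and let $g$ be its score. For every $w$:*

- *(a) $\mathbb Eg=0$, $\ \mathbb Ee^{\langle g,w\rangle}\le e^{\|w\|^2/2}$, and $\mathrm{KL}(\pi_\theta\|\pi_{\theta+w})\le\|w\|^2/2$.*
- *(b) $\mathbb E(\pi_{\theta+w}(a)/\pi_\theta(a))^2\le e^{\|w\|^2}$.*
- *(c) $\mathbb E\|g\|^2\le2\log|\mathcal V|$ and $(\mathbb E\|g\|^8)^{1/8}\le C\sqrt{\log|\mathcal V|}$.*

*Proof.* Differentiating $\sum_a\pi_\theta(a)=1$ gives $\mathbb Eg=0$. The rest of (a) follows from (2) and $\sum_a\pi_{\theta+w}(a)=1$.

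For (b), the second difference of $\log\pi_\theta(a)$ with step $w$ is at least $-\|w\|^2$. Hence $\pi_{\theta+w}(a)^2/\pi_\theta(a)\le e^{\|w\|^2}\pi_{\theta+2w}(a)$. Sum over $a$.

For (c), take $w=g$ in (2) and use $\pi_{\theta+w}(a)\le1$. This gives the self-bounding inequality $\|g\|^2\le2\log(1/\pi_\theta(a))$ used by Pang et al. The mean of $\log(1/\pi_\theta(a))$ is at most $\log|\mathcal V|$, and it exceeds $\log|\mathcal V|+t$ with probability at most $e^{-t}$. ∎

**Lemma A.2.** *Suppose a procedure uses a random seed and $\ell$ further bits. If it succeeds with probability at least $1/2$ when the bits are some function of the seed, then it succeeds with probability at least $2^{-\ell-1}$ when they are independent and fair.*

*Proof.* Given the seed, the fair bits equal the prescribed string with probability $2^{-\ell}$. ∎

**Lemma A.3.** *Under Assumptions 5.1 and 5.2, for any fixed list $\mathcal C\subset\mathbb B$, Steps 2 and 3 of Section 4.3 give $\mathbb EJ(\hat\theta)\ge\max_{\mathcal C}J-\delta$.*

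*Proof.* Let $\rho$ be the trajectory ratio of $\theta\in\mathcal C$. Iterating Lemma A.1(b) gives $\mathbb E_{\theta_{\rm old}}\rho^2\le e^\kappa$.

Each group contributes a sample covariance to (1), so

$$\mathbb E\mathcal L(\theta)=\mathbb E\,\mathrm{Cov}(\min\{\rho,\Gamma\},r\mid s_0).$$

Without the cap, the right side equals $J(\theta)-J(\theta_{\rm old})$. The cap changes it by at most $\mathbb E(\rho-\Gamma)_+\le\mathbb E\rho^2/(4\Gamma)\le\delta/4$.

The $n$ sample covariances are independent and lie in $[-\Gamma,\Gamma]$. Hoeffding's maximal inequality gives

$$\mathbb E\max_{\mathcal C}|\mathcal L-\mathbb E\mathcal L|\le\Gamma\sqrt{2\log(2|\mathcal C|)/n}\le\delta/4.$$

Maximizing $\mathcal L$ loses at most twice the sum of these two errors. ∎

**Lemma A.4.** *Under Assumptions 5.1 and 5.3, for $\|x\|\le1$ and $X,X'\in\mathcal K$,*

$$\mathrm{TV}\big(\mathbb Q_{(x,xx^\top)},\mathbb P_{\theta_{\rm old}+bx}\big)\le b^3\sqrt T/12,\tag{5}$$

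$$\mathrm{TV}(\mathbb Q_X,\mathbb Q_{X'})\le\sqrt{2T}\,\|z_X-z_{X'}\|_{L^4(\nu_X)}.\tag{6}$$

*Proof.* The second-order Taylor remainder of each log-probability is at most $b^3/6$ in absolute value. Lemma 3.1 with $\omega=b^3/3$ gives (5).

For (6), fix a prefix and any $Y=(v,M)\in\mathcal K$. Since $|\langle H,M\rangle|\le1$ and $\mathbb E_{\pi_{\rm old}}g=0$, Jensen's inequality shows that the normalizer of $q_Y$ is at least $e^{-b^2/2}$. By Lemma A.1(a),

$$\mathbb E_{\pi_{\rm old}}(q_Y/\pi_{\rm old})^2\le e^{2b^2}\,\mathbb E_{\pi_{\rm old}}e^{2b\langle g,v\rangle}\le e^4.$$

Put $D=z_{X'}-z_X$ and $Y_t=(1-t)X+tX'$. Taylor's formula for the log-normalizer and Cauchy–Schwarz give

$$\mathrm{KL}(q_X\|q_{X'})=\int_0^1(1-t)\,\mathrm{Var}_{q_{Y_t}}(D)\,dt\le4\big(\mathbb E_{\pi_{\rm old}}D^4\big)^{1/2}.$$

The chain rule and Jensen's inequality yield $\mathrm{KL}(\mathbb Q_X\|\mathbb Q_{X'})\le4T\|D\|^2_{L^4(\nu_X)}$. Apply Pinsker's inequality. ∎

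**Lemma A.5** (Shalev-Shwartz, 2012, Section 2). *Let $\mathcal R$ be continuous and $1$-strongly convex on a compact convex set $\mathcal K$, in a norm with dual $\|\cdot\|_*$. Let $X_k$ maximize $\sum_{j<k}\langle U_j,X\rangle-\mathcal R(X)$ over $\mathcal K$. For every sequence $U_1,\dots,U_m$ and every $X^*\in\mathcal K$,*

$$\sum_{k}\langle U_k,X^*-X_k\rangle\le\max_{\mathcal K}\mathcal R-\min_{\mathcal K}\mathcal R+\sum_k\|U_k\|_*^2.$$

### A.3 Complete Proofs

#### A.3.1 The Proof of Lemma 3.1

Let the next-token laws be $p$ and $q=pe^D$. Hoeffding's lemma gives $0=\log\mathbb E_pe^D\le\mathbb E_pD+\omega^2/8$, so $\mathrm{KL}(p\|q)\le\omega^2/8$. The chain rule and Pinsker's inequality prove the first claim.

For the second claim, take any sequence of admissible pairs with $\omega=\lambda/\sqrt T$. Under the first law, the variables $Z_t=q(a_t)/p(a_t)-1$ are martingale differences. Each lies conditionally in an interval of length at most $e^\omega-1$. Its conditional variance $V_t$ is therefore at most $\bar V=(e^\omega-1)^2/4$.

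Let $Z_t'=\pm\sqrt{\bar V-V_t}$, with independent fair signs, and put $\Lambda'=\prod_t(1+Z_t)(1+Z'_t)$. Jensen's inequality over these signs gives

$$\mathrm{TV}=\mathbb E\Big(1-\prod_t(1+Z_t)\Big)_+\le\mathbb E(1-\Lambda')_+.$$

The $2T$ differences are uniformly $O(T^{-1/2})$, and their conditional variances sum to $T\bar V\to\lambda^2/4$. By the martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1), their sum converges in law to $N(0,\lambda^2/4)$. Their sum of squares has mean $T\bar V$ and variance $O(1/T)$.

Expanding the logarithm shows that $\log\Lambda'$ converges in law to $N(-\lambda^2/8,\lambda^2/4)$. The function $(1-e^x)_+$ is bounded and continuous, and its mean under this law is $2\Phi(\lambda/4)-1$. ∎

#### A.3.2 The Proof of Lemma 3.2

Using (2), define $\tilde\pi(a\mid s)=\pi_\theta(a\mid s)e^{\zeta(s,a)}/Z(s)$, where $Z(s)$ is the normalizer. Let $\Lambda$ and $\tilde\Lambda$ be the trajectory ratios of $\pi_{\theta+w}$ and $\tilde\pi$ to $\pi_\theta$. The range of $\zeta$ has length at most $b^2$, so $\mathbb E_\theta(1-\tilde\Lambda)_+\le\Psi_T(b^2)$.

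Put $V(s)=\mathbb E_{a\sim\pi_\theta}\langle g,w\rangle^2$, and note that $Z(s)=\mathbb E_{\pi_{\theta+w}}e^{-\langle g,w\rangle}$. Jensen's inequality, Cauchy–Schwarz and Lemma A.1 give

$$-\log Z(s)\le\mathbb E_{\pi_\theta}\Big[\Big(\frac{\pi_{\theta+w}}{\pi_\theta}-1\Big)\langle g,w\rangle\Big]\le\sqrt{(e^{b^2}-1)V(s)}\le b\sqrt{2V(s)}.$$

Hence

$$\log\tilde\Lambda-\log\Lambda\le|\langle S_\theta,w\rangle|+b\sum_t\sqrt{2V(s_{t-1})}.\tag{7}$$

Token scores are martingale differences, so $\sum_t\mathbb E_\theta V(s_{t-1})=\mathbb E_\theta\langle S_\theta,w\rangle^2$. The right side of (7) therefore has mean at most $(1+\sqrt{2\kappa})(\mathbb E_\theta\langle S_\theta,w\rangle^2)^{1/2}$.

The required distance equals $\mathbb E_\theta(1-\Lambda)_+$. The claim follows because $(1-e^x)_+$ is nonincreasing and $1$-Lipschitz. ∎

#### A.3.3 The Proof of Theorem 5.1

Put $w_k=\theta^*-\theta_k$. The guide chooses $\xi_k-\xi_k'\in\{-1,0,1\}$ to minimize the distance to $\theta^*$ before projection. Zero is available, and projection cannot increase this distance. Thus $\|w_k\|\le b$ for all $k$, and

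$$\|w_{k+1}\|^2\le\|w_k\|^2-2\eta|\langle S_k-S_k',w_k\rangle|+\eta^2\|S_k-S'_k\|^2.\tag{8}$$

Given the past and the prompt, $S_k$ and $S_k'$ are independent and centered. Writing $W_k=\langle S_k,w_k\rangle$, Jensen's inequality and Lemma A.1(c) give

$$\mathbb E|\langle S_k-S'_k,w_k\rangle|\ge\mathbb E|W_k|,\qquad\mathbb E\|S_k-S'_k\|^2\le4T\log|\mathcal V|.$$

Sum (8) over $k$, and from now on let $k$ be the uniformly random output index. Then

$$\mathbb E|W_k|\le\frac{b^2+4m\eta^2T\log|\mathcal V|}{2\eta m}=2\sqrt{\frac{\kappa\log|\mathcal V|}m}.$$

Iterating Lemma A.1(a) gives $\mathbb Ee^{tW_k}\le e^{t^2\kappa/2}$ for all real $t$, so $\mathbb EW_k^4\le16\kappa^2$. By Hölder's inequality,

$$\mathbb EW_k^2\le(\mathbb E|W_k|)^{2/3}(\mathbb EW_k^4)^{1/3}\le4\kappa\big(\log|\mathcal V|/m\big)^{1/3}.$$

Apply Lemma 3.2 at $(\theta_k,w_k)$. Its last term has mean at most $4(1+\kappa)(\log|\mathcal V|/m)^{1/6}\le\delta/2$. By Markov's inequality, the guided run satisfies

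$$\mathrm{TV}(\mathbb P_{\theta_k},\mathbb P_{\theta^*})\le\Psi_T(b^2)+\delta$$

with probability at least $1/2$.

By Lemma A.2, an ordinary run does so with probability at least $p$. The list therefore contains such a point with probability at least $1-\delta$. Since rewards lie in $[0,1]$,

$$\mathbb E\max_{\mathcal C}J\ge J(\theta^*)-\Psi_T(b^2)-2\delta.$$

Lemma A.3 completes the regret bound.

There are $n|G|$ reward queries and $O(|\mathcal C|T(m+n|G|))$ policy calls. Since $\log(2|\mathcal C|)=O(m)$, the stated costs follow. ∎

#### A.3.4 The Proof of Theorem 5.2

Write $\theta^*=\theta_{\rm old}+bx^*$, $M^*=x^*x^{*\top}$ and $X^*=(x^*,M^*)$.

**Step 1: the guided run.** The entropic part of $\mathcal R$ is the negative von Neumann entropy of the density matrix $M\oplus(1-\operatorname{tr}M)$. It takes values in $[-\alpha,0]$. By the quantum Pinsker inequality, it is $1$-strongly convex in trace norm. Hence $\mathcal R$ has range at most $2\alpha$ and is $1$-strongly convex in the norm

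$$\|X\|^2=\alpha(\|v\|^2+\|M\|_F^2)+\|M\|_1^2.$$

The first pair in (4) has squared Euclidean norm at most $5$, and $\|H_k\|\le1$. Cauchy–Schwarz gives $\|U_k\|_*^2\le6\alpha/m$.

The guide chooses each sign so that its contribution to $\langle U_k,X^*-X_k\rangle$ is nonnegative. Lemma A.5 bounds the sum of all contributions by $8\alpha$. Therefore

$$\frac1m\sum_k\Big(|\langle\hat g_k,x^*-v_k\rangle|+|\langle y_k,x^*-v_k\rangle|+|y_k^\top(M^*-M_k)y_k|\Big)\le\frac8{\sqrt m},\tag{9}$$

$$\frac1m\sum_k|\langle H_k,M^*-M_k\rangle|\le8\sqrt{\frac\alpha m}.\tag{10}$$

**Step 2: the covariance has no large eigenvalue.** Since $M^*=x^*x^{*\top}$,

$$\begin{aligned}\|\Sigma_k\|&=y_k^\top(M_k-M^*)y_k+\langle y_k,x^*\rangle^2-\langle y_k,v_k\rangle^2\\&\le|y_k^\top(M^*-M_k)y_k|+2|\langle y_k,x^*-v_k\rangle|.\end{aligned}$$

For the uniformly random output index $k$, (9) gives $\mathbb E\|\Sigma_k\|\le16/\sqrt m$.

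**Step 3: rounding.** Given the run and $k$, draw a fresh pair $(s,a)\sim\nu_{X_k}$, independently of the rounding vector $u$. Write $g,\hat g,H$ for its gradient, normalized gradient and Hessian. The pair used in round $k$ had the same law given $X_k$, so (9) and (10) imply

$$\mathbb E|\langle\hat g,x^*-v_k\rangle|\le\frac8{\sqrt m},\qquad\mathbb E|\langle H,M^*-M_k\rangle|\le8\sqrt{\frac\alpha m}.\tag{11}$$

Averaging over the rounding signs gives

$$\mathbb E_u\langle\hat g,u\rangle^2\le\|\Sigma_k\|,\qquad\mathbb E_u(v_k^\top Hu)^2\le\|\Sigma_k\|,$$

$$\mathbb E_u\big(u^\top Hu-\langle H,\Sigma_k\rangle\big)^2\le2\operatorname{tr}(H\Sigma_kH\Sigma_k)\le2\|\Sigma_k\|.$$

We have $x=v_k\pm u$, and

$$\langle H,xx^\top-M_k\rangle=\pm2v_k^\top Hu+u^\top Hu-\langle H,\Sigma_k\rangle.$$

Whichever sign is chosen, Step 2 yields

$$\mathbb E\langle\hat g,x-v_k\rangle^2\le\frac C{\sqrt m},\qquad\mathbb E\langle H,xx^\top-M_k\rangle^2\le\frac C{\sqrt m}.\tag{12}$$

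**Step 4: response distributions.** The four inner products in (11) and (12) are at most $2$ in absolute value. Let $x'$ be either $x^*$ or $x$, and take norms over all the randomness. Hölder's inequality and Lemma A.1(c) give

$$\|\langle g,x'-v_k\rangle\|_{L^4}\le C\sqrt{\log|\mathcal V|}\,\|\langle\hat g,x'-v_k\rangle\|_{L^8}\le C\sqrt{\log|\mathcal V|}\,m^{-1/16}.$$

Since $\alpha\ge\log2$, we also have $\|\langle H,x'x'^\top-M_k\rangle\|_{L^4}\le C(\alpha/m)^{1/8}$.

Apply (6) twice, both times with $X=X_k$. The triangle and Jensen inequalities give

$$\mathbb E\,\mathrm{TV}\big(\mathbb Q_{(x,xx^\top)},\mathbb Q_{X^*}\big)\le C\sqrt{\kappa\log|\mathcal V|}\,m^{-1/16}+C\lambda(\alpha/m)^{1/8}\le\delta/2.$$

Use Markov's inequality, and then (5) at $x$ and at $x^*$. With probability at least $1/2$, the guided run satisfies

$$\mathrm{TV}(\mathbb P_{\theta_{\rm old}+bx},\mathbb P_{\theta^*})\le b^3\sqrt T/6+\delta.$$

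Lemmas A.2 and A.3 now give the regret bound exactly as in Section A.3.3.

**Step 5: cost.** Each $X_k$ solves an explicit convex program in $O(d^2)$ variables. By strong convexity, the ellipsoid method finds a feasible point within distance $1/m$ of it in time polynomial in $d$ and $m$. Using these points adds at most $\sqrt{6\alpha/m}\le3\alpha$ to the bound of Lemma A.5, which changes only constants. The stated costs follow from $\log(2|\mathcal C|)=O(m)$. ∎

#### A.3.5 The Proof of Theorem 5.3

**Common construction.** Take $\theta_{\rm old}=0$. Given prompt $i$, the tokens are independent signs with

$$\pi_\theta(\pm1)=\frac{e^{\pm f_i(\theta)}}{2\cosh f_i(\theta)}.$$

We drop the index when there is one prompt.

Let $T'$ be the largest odd integer at most $T$. Write $\frac12+\beta(f)$ for the probability that the first $T'$ tokens have positive majority. The function $\beta$ is odd and increasing. Its derivative with respect to $t=\tanh f$ is

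$$\frac{T'}2\binom{T'-1}{(T'-1)/2}\Big(\frac{1-t^2}4\Big)^{(T'-1)/2}.$$

This is at most $C\sqrt T$ everywhere, and at least $c\sqrt T$ for $|t|\le T^{-1/2}$. Hence, for $f\ge0$,

$$c\min\{1,f\sqrt T\}\le\beta(f)\le Cf\sqrt T.\tag{13}$$

We use two kinds of logits, with $c_0$ a small universal constant.

*Bumps.* Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Put $\varphi(\theta)=\chi(16\|\theta\|^2/b^2)$. Its derivatives of order $k\le3$ have norm at most $Cb^{-k}$. Let $f$ be a sum of translates of $\pm\gamma\varphi$ whose supports have disjoint interiors, with $\gamma=c_0b^j$. By the chain rule, the log-probabilities have $k$-th derivatives bounded by $C\gamma b^{-k}$ for $1\le k\le3$. The instance is therefore in $\mathcal I_j$.

*Damped forms.* Let $P$ be a homogeneous polynomial of degree two or three with $|P|\le1$ on the unit sphere. Put $f(\theta)=c_0e^{-\|\theta\|^2}P(\theta)$. By polarization and the product rule, $\|\nabla^kf\|\le c_0C_k$ for every $k$, with $C_k$ independent of $d$. The policy is analytic, and the instance is in $\mathcal I_3$.

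**Part 1.** Choose a maximal $b$-separated set in the flat torus of side $2b$. Extend it periodically to $\mathbb R^d$ and translate it uniformly at random. Every point of $\mathbb R^d$ is within distance $b$ of this set. The open balls of radius $b/2$ around its points are disjoint, so the balls of radius $b/4$ occupy a fraction at most $2^{-d}$ of space.

Place a positive bump at each point of the set, and reward positive majority. Then $J=1/2$ outside the bumps. Every ball of radius $b$ contains a point with the maximal value $1/2+\beta(\gamma)$.

Run an algorithm with at most $Q$ policy calls on the flat instance $f\equiv0$. Its query points and output are independent of the translation. With probability at least $1-(Q+1)2^{-d}$ they all miss the bumps, and then its run on the true instance is identical. If $Q<2^{d-1}$, its expected regret and expected gap are both at least $\beta(\gamma)/2$. Apply (13).

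**Part 2.** By comparing volumes, $\mathbb B$ contains $2^d$ points at mutual distance at least $b/2$. Index them as $x_\sigma$, for $\sigma\in\{\pm1\}^d$. Take $d$ equally likely prompts and

$$f_i(\theta)=\gamma\sum_\sigma\sigma_i\,\varphi(\theta-x_\sigma).$$

Draw $\sigma^*$ uniformly, and on prompt $i$ reward responses whose majority is $\sigma_i^*$. Then

$$J(\theta)=\frac12+\frac1d\sum_i\sigma_i^*\,\beta(f_i(\theta)),$$

and its maximum is $1/2+\beta(\gamma)$.

Each reward query reveals one coordinate of $\sigma^*$. Given the transcript, the remaining coordinates are fair signs and contribute zero in expectation. Since $|f_i|\le\gamma$, at most $d/2$ queries leave expected regret at least $\beta(\gamma)/2$.

**Part 3.** Put $\ell=\lfloor\log_2d\rfloor$, and index $2^\ell$ coordinates of $\theta$ by $\sigma\in\{\pm1\}^\ell$. Take $\ell$ equally likely prompts, with the damped forms

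$$f_i(\theta)=c_0e^{-\|\theta\|^2}\sum_\sigma\sigma_i\theta_\sigma^2.$$

On $\mathbb B$ we have $|f_i|\le\gamma:=c_0b^2e^{-b^2}$. At $b$ times the coordinate vector indexed by $\sigma$, we have $f_i=\gamma\sigma_i$ for all $i$. Repeat the argument of Part 2.

**Part 4.** Fix $\tau\in(0,1)$ and put $L'=1/(1+2b^2)$. Define

$$h(t)=\begin{cases}L'(b^2-t^2/2),&0\le t\le b,\\ L'(2b-t)^2/2,&b\le t\le2b,\\0,&t\ge2b.\end{cases}$$

For a uniformly random unit vector $y$, let $f(\theta)=h(\|\theta-(2+\tau)by\|)$.

Both $|h''|$ and $|h'(t)/t|$ are at most $L'$, so $\nabla f$ is $L'$-Lipschitz. Also $0\le f\le b^2$ and $\|\nabla f\|\le L'b$. The score $(\pm1-\tanh f)\nabla f$ therefore has Lipschitz constant at most $L'(1+2b^2)=1$.

At $by\in\mathbb B$ the logit is $f^*=L'b^2(1-\tau)^2/2$. Reward the event $\sum_ta_t\ge Tf^*/2$, which does not depend on $y$. By the central limit theorem, the advantage of $by$ over any point outside the support of $f$ tends to

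$$2\Phi\big((1-\tau)^2\lambda/4\big)-1.$$

Choose $\tau$ small and then $T$ large, so that this advantage exceeds $\varepsilon$ by a fixed margin.

A fixed $\theta$ lies in the support only if $\theta\ne0$ and

$$\langle\theta/\|\theta\|,y\rangle\ge\sqrt{1-4/(2+\tau)^2}\ge\sqrt{\tau/2}.$$

By the spherical cap bound, this has probability at most $e^{-\tau d/4}$. As in Part 1, an algorithm with $Q$ calls outputs a point outside the support, except with probability $(Q+1)e^{-\tau d/4}$. Hence $Q=e^{\Omega(d)}$.

**Part 5.** Barak et al. (2012, Theorem 2.5) show that, under the Exponential Time Hypothesis, the norm $\|A\|_{2\to4}$ of a real $n\times n$ matrix cannot be approximated within any constant factor in polynomial time. Their reduction excludes randomized algorithms under the randomized hypothesis.

Let $A\neq0$ have rows $A_i$. For $\theta=(x,y)\in\mathbb R^{2n}$, put

$$P(\theta)=\sum_iy_i\langle A_i,x\rangle^2.$$

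Its maximum on the unit sphere is $P^*=\frac2{3\sqrt3}\|A\|_{2\to4}^2$.

Suppose we know $Z\in[P^*,2P^*]$. Use the damped form of $P/Z$, and reward positive majority. The maximum of $f$ on $\mathbb B$ is at least $c_0b^3/(2e)$. By (13) and $b^3\sqrt T\le1$, the optimal reward is at least $\frac12+c_1b^3\sqrt T$ for a universal $c_1>0$.

Take the constant in $\varepsilon_3$ to be at most $c_1/4$. By Markov's inequality, with probability at least $1/2$ the output satisfies $\beta(f(\hat\theta))\ge c_1b^3\sqrt T/2$. The upper bound in (13) then gives $P(\hat\theta/\|\hat\theta\|)\ge c_2P^*$ for a universal $c_2>0$.

Finally, $\max_i\|A_i\|\le\|A\|_{2\to4}\le n^{1/4}\max_i\|A_i\|$. Thus $O(\log n)$ dyadic guesses include a valid $Z$. Try each guess, stop any run that exceeds the time bound, and keep the largest value of $P$ found on the sphere. This approximates $\|A\|_{2\to4}$ within a constant factor, a contradiction. ∎

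#### A.3.6 The Proof of Proposition 5.1

Use the policy of Section A.3.5 with $f(\theta)=\theta\in\mathbb R$, $\theta_{\rm old}=0$ and $b=4/\sqrt T$. It satisfies Assumptions 5.1 and 5.3.

Put $Y=T^{-1/2}\sum_ta_t$. Let $h(Y)=\operatorname{sign}Y$ for $|Y|>2$, and $h(Y)=-a\operatorname{sign}Y$ otherwise. Choose $a$ so that $\mathbb E_0[Yh(Y)]=0$. By the central limit theorem, $a\to1/(e^2-1)$, so $|h|\le1$ for large $T$. The two instances have binary rewards with conditional means $(1\pm h(Y))/2$.

Symmetry gives $\mathbb E_0h(Y)=0$, and exchangeability gives $\mathbb E_0[a_th(Y)]=0$. So in both instances the reward is a fair bit, independent of each single token, under the old policy. It follows that $J'_\pm(0)=0$. Each term of a token-level objective depends only on $\theta$, one token and the rewards of the group. Its expectation is therefore the same in both instances.

At $\theta=\pm b$, the variable $Y$ converges in law to $N(\pm4,1)$. Hence $\liminf_T J_\pm(\pm b)\ge\Phi(2)>0.97$. But $J_+(\theta)+J_-(\theta)=1$ for every $\theta$, so one of the two values is at most $1/2$. ∎
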